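# THE NUMBER OF CLUSTERS UNDER THE UNIFORM PROCESS PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform process is a prior for random partitions in which a new observation is equally likely to join each existing cluster. Dicker and Jensen showed that, for a fixed concentration parameter $\theta$, the number of clusters $K_n$ among $n$ observations satisfies $E(K_n)\sim\sqrt{2\theta n}$. We prove that, for every $n$ and $\theta$, $K_n$ is distributed exactly as a sum of independent Bernoulli variables. We give an exact series for $E(K_n)$, bounds that differ by one, and an expansion to all orders whose error constants depend on neither $n$ nor $\theta$. For fixed $\theta$, we expand the generating function of $K_n$ to all orders away from the negative real axis. This yields $\Pr(K_n=k)$ with relative error $O(n^{-1/2})$ for $k$ of order $\sqrt n$, and the limiting profile of the Bernoulli parameters. Again for fixed $\theta$, we prove the conjecture of Dicker and Jensen on cluster sizes and find the size at which it ceases to hold.

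**Keywords:** Uniform process, Random Partitions, Real-rooted polynomials, Asymptotic expansions

## 1 Introduction

A prior distribution for partitions carries an assumption about how many clusters the data contain. Under the Dirichlet process (Ferguson, 1973) this assumption is easy to examine. Observations start new clusters independently of one another, so the number of clusters is a sum of independent Bernoulli variables. Its mean, mode, concentration and normal approximation are then available for any sample size.

The Dirichlet process also favours clusters that are already large. The uniform process, used by Qin *et al.* (2003) and Jensen and Liu (2008), removes this preference, but the events that start new clusters become dependent. The main theorem of Dicker and Jensen (2008), also published in Wallach *et al.* (2010), gives the leading term of the expected number of clusters when the concentration parameter is fixed. It leaves three questions open:

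1. Does any independence survive in the number of clusters?
2. What is the expected number of clusters when the sample is finite, or the concentration parameter is large?
3. How likely are other numbers of clusters, and how are the clusters divided among sizes?

We answer these questions below. Our central observation is that the generating polynomial of the number of clusters has only real zeros. This recovers the Bernoulli structure of the Dirichlet process, and it lets us extend an expansion proved on a short real interval to the whole cut plane. We recall the prediction rules in Section 2, state our results in Section 3, and consider finite samples in Section 4. Proofs are in the appendices.

## 2 Prediction Rules for Partition Priors

Observations are assigned to clusters one at a time. Suppose that the first $n$ form $K_n$ clusters of sizes $N_1,\ldots,N_{K_n}$, and let $C_{j,n}$ count the clusters of size $j$. Throughout, $\theta>0$.

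### 2.1 Dirichlet process and Pitman-Yor prediction rules

Under the Pitman-Yor rule with $0\le\alpha<1$, the next observation joins cluster $k$ with weight $N_k-\alpha$ and starts a cluster with weight $\theta+\alpha K_n$. The Dirichlet process is the case $\alpha=0$, for which
$$E(u^{K_n}\mid \mathrm{DP})=\prod_{i=1}^n(1-p_i+p_iu),\qquad p_i=\frac{\theta}{\theta+i-1}.\tag{1}$$
For $\alpha>0$, $K_n/n^\alpha$ has a nondegenerate limit (Pitman, 2006). The variance of $K_n$ then eventually exceeds its mean, which rules out a factorization like (1).

### 2.2 Uniform prediction rule

Under the uniform rule, each existing cluster has weight $1$ and a new cluster has weight $\theta$. Thus $K_n$ is a Markov chain with $K_0=0$ and
$$\Pr(K_{n+1}=k+1\mid K_n=k)=\frac{\theta}{\theta+k}=1-\Pr(K_{n+1}=k\mid K_n=k).\tag{2}$$
From now on we use this rule, and we write
$$F_n(u)=E(u^{K_n}),\qquad \lambda=\sqrt{2\theta n},\qquad s=\sqrt{\theta^2+2\theta n},\qquad \rho=\theta/s.$$

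## 3 Exact and Asymptotic Behaviour of the Uniform Prediction Rule

### 3.1 Earlier results for $K_n$ and $C_{j,n}$

For fixed $\theta$, Dicker and Jensen (2008, Theorem 3.1) prove that $E(K_n)/\lambda\to1$. Their proof also gives $K_n/\lambda\to1$ almost surely and the identity
$$E(K_n^2)+(2\theta-1)E(K_n)=2\theta n.\tag{3}$$
From simulations they conjecture that $E(C_{j,n})\to\theta$ for each $j$; see also Wallach *et al.* (2010, equation (10)). Monsellato (2011) gives the distribution of the chain (2) for $\theta=1$ and describes it through dependent Bernoulli trials. Poux-Médard *et al.* (2021) place the uniform rule in a larger family and discuss the order of growth of $E(K_n)$.

### 3.2 $K_n$ as a sum of independent Bernoulli variables

Our first result is an analogue of (1), proved in Appendix A.

**Theorem 3.1.** *For every $n\ge1$ and $\theta>0$ there are numbers $1=p_{1,n}>p_{2,n}>\cdots>p_{n,n}>0$ such that*
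$$F_n(u)=\prod_{i=1}^n(1-p_{i,n}+p_{i,n}u).$$
*Thus $K_n$ is distributed as a sum of $n$ independent Bernoulli variables. More generally, given $K_n$, the number $K_{n+m}-K_n$ of new clusters in $m$ further observations is distributed as a sum of $m$ independent Bernoulli variables.*

These variables are not the indicators of new clusters. For $\theta=1$ and $n=3$, the indicators have means $1,\frac12,\frac5{12}$, while the $p_{i,3}$ are $1,\frac23,\frac14$. The use of real zeros to study combinatorial distributions goes back at least to Harper (1967), and is surveyed by Pitman (1997).

### 3.3 $E(K_n)$ and $\mathrm{Var}(K_n)$ for all $n$ and $\theta$

Let $b_j=e^{-(\theta+j)}(\theta+j)^j/j!$. Closely related weights occur in the orthogonality relation of Carlitz (1958). The next two results are proved in Appendix B.

**Theorem 3.2.** *The following hold for all $n\ge1$ and $\theta>0$.*

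*(a) The mean is*
$$E(K_n)=\sum_{j=0}^\infty b_j\left\{1-\Big(\frac{j}{j+\theta}\Big)^n\right\}.$$

*(b) We have $s-\theta<E(K_n)<s-\theta+1$. Neither additive constant can be improved.*

*(c) There are polynomials $P_r$ and constants $C_R$, depending on neither $n$ nor $\theta$, such that for every integer $R\ge1$,*
$$\left|E(K_n)-(s-\theta)-\sum_{r=0}^{R-1}\frac{P_r(\rho)}{s^r}\right|\le\frac{C_R}{s^R}.$$
*The polynomials are given by (14), and the first two are*
$$P_0(\rho)=\frac{4-3\rho-\rho^3}{12},\qquad P_1(\rho)=\frac{8+3\rho^2-6\rho^4-5\rho^6}{96}.$$

For fixed $\theta$, part (c) gives
$$E(K_n)=\sqrt{2\theta n}-\theta+\frac13+\frac{6\theta^2-3\theta+1}{12\sqrt{2\theta n}}+O(n^{-1}).$$
The first term is the theorem of Dicker and Jensen. Part (c) also applies when $\theta$ is comparable to $n$ or larger, where that term is no longer the correct approximation. Let $\Phi$ be the standard normal distribution function.

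**Corollary 3.3.** *For $n\ge2$ and $\theta>0$, with absolute implied constants,*
$$\sigma_n^2:=\mathrm{Var}(K_n)=\tfrac16\,s(1-\rho)^2(2+\rho)+O(1),$$
$$\sup_x\big|\Pr\{K_n\le E(K_n)+x\sigma_n\}-\Phi(x)\big|=O(1/\sigma_n).$$
*If $\theta=\theta_n$ varies with $n$, then $(K_n-EK_n)/\sigma_n$ is asymptotically standard normal if and only if $n\theta_n\to\infty$ and $n^2/\theta_n\to\infty$.*

### 3.4 The distribution of $K_n$ for fixed $\theta$

On $\Omega=\mathbb C\setminus(-\infty,0]$, define
$$h(u)=2\int_0^1\frac{v\,dv}{1+v(u-1)}=\frac{2(u-1-\log u)}{(u-1)^2}.$$
The integral is positive for $u>0$ and non-real for non-real $u$, so $h$ maps $\Omega$ into $\Omega$. With principal branches, the functions
$$\eta(u)=(u-1)\sqrt{h(u)},\qquad \log A(u)=-\tfrac12\log h(u)+\theta(1-u)+\tfrac14\theta\,\eta(u)^2$$
are therefore analytic on $\Omega$. The variable $\eta$ is the one used by Temme (1979) for the incomplete gamma function. By Theorem 3.1, $\log F_n(u)=\sum_i\log(1-p_{i,n}+p_{i,n}u)$ is also analytic on $\Omega$.

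**Theorem 3.4.** *Fix $\theta>0$. There are polynomials $c_1,c_2,\ldots$, depending on $\theta$, such that for every $R\ge1$, as $n\to\infty$,*
$$\log F_n(u)=\lambda\,\eta(u)+\log A(u)+\sum_{r=1}^{R-1}\frac{c_r(\eta(u))}{\lambda^r}+O(\lambda^{-R}),\tag{4}$$
*uniformly on compact subsets of $\Omega$.*

This is proved in Appendix C. Differentiating at $u=1$ gives an expansion to all orders of every cumulant of $K_n$.

To describe the probabilities, put $L(v)=\eta(e^v)=\operatorname{sgn}(v)\sqrt{2(e^v-1-v)}$. Then
$$L'(v)=\frac{e^v-1}{L(v)},\qquad L''(v)=\frac{2e^v(\sinh v-v)}{L(v)^3}>0,$$
with $L'(0)=1$ and $L''(0)=1/3$. Hence $L'$ increases from $0$ to $\infty$.

**Corollary 3.5.** *Fix $\theta>0$ and define $v$ by $L'(v)=k/\lambda$. Uniformly for integers $k$ with $k/\lambda$ in a compact subset of $(0,\infty)$,*
$$\Pr(K_n=k)=\frac{A(e^v)}{\sqrt{2\pi\lambda L''(v)}}\;e^{\lambda L(v)-kv}\,\{1+O(n^{-1/2})\}.$$

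**Corollary 3.6.** *Fix $\theta>0$ and $0<p<1$, and let $a=\frac1p+\log\frac{1-p}{p}$. Then*
$$\frac{\#\{i:p_{i,n}>p\}}{\sqrt{2\theta n}}\longrightarrow\frac1\pi\sqrt{a+\sqrt{a^2+\pi^2}}.$$

Both are proved in Appendix D. The limit in Corollary 3.6 is strictly decreasing in $p$. The zeros of $F_n$ therefore accumulate at every point of $(-\infty,0]$, and the domain in Theorem 3.4 cannot be enlarged.

The passage from an expansion like (4) to precise deviations is standard in the theory of mod-$\phi$ convergence (Féray *et al.*, 2016). Kabluchko *et al.* (2022) prove mod-$\phi$ convergence and limit theorems for zeros for the Stirling distributions.

### 3.5 $E(C_{j,n})$ for fixed $\theta$

Finally, we resolve $E(K_n)=\sum_jE(C_{j,n})$ into its terms. The proof is in Appendix E.

**Theorem 3.7.** *Fix $\theta>0$ and let $t_n=\sqrt{2n/\theta}$. As $n\to\infty$,*
$$\max_{1\le j\le n}\left|E(C_{j,n})-\theta\,\Phi\!\left(\frac{t_n-j}{\sqrt{t_n\{1+1/(3\theta)\}}}\right)\right|\to0.$$

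In particular, the conjecture of Dicker and Jensen is true. For a sequence $j=j_n$, we have $E(C_{j,n})\to\theta$ exactly when $(t_n-j)/n^{1/4}\to+\infty$.

## 4 Comparisons in Finite Samples

Theorem 3.2(b) locates the mean without simulation. For $n=1000$, with the intervals rounded outwards, it gives:

| $\theta$ | $\sqrt{2\theta n}$ | interval containing $E(K_n)$ |
|---|---|---|
| 1 | 44.72 | (43.73, 44.74) |
| 10 | 141.42 | (131.77, 132.78) |
| 100 | 447.21 | (358.25, 359.26) |

At $\theta=100$ the leading term is too large by about a quarter. The expansion can be accurate even in very small samples. For $\theta=1$ and $n=4$, direct calculation gives $E(K_4)=41/18\approx2.2778$. Theorem 3.2(c) with $R=2$ gives $2.2756$, whereas $\sqrt{2\theta n}\approx2.8284$.

The bounds also help in choosing $\theta$. For a target $0<\kappa<n$, the choice $\theta=\kappa^2/\{2(n-\kappa)\}$ makes $s-\theta=\kappa$, and so guarantees $\kappa<E(K_n)<\kappa+1$. By Theorem 3.1 and Bernstein's inequality,
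$$\Pr(|K_n-EK_n|\ge t)\le2\exp\{-t^2/(2\sigma_n^2+2t/3)\},\qquad t>0.$$

## 5 Discussion

The uniform process gives up exchangeability and the independence of new-cluster events, but its number of clusters still has the Bernoulli structure found under the Dirichlet process. Since this holds for every $n$ and $\theta$, the prior can be calibrated at the sample size actually in use.

Theorems 3.1 and 3.2 and Corollary 3.3 allow $\theta$ to vary freely. We have proved the remaining results only for fixed $\theta$, and uniform versions of them would be of interest.

## A Proof of Theorem 3.1

Let $Z_m$ follow (2) from $Z_0=k$. In this appendix, write
$$F_m(u)=E(u^{Z_m}),\qquad G_m(u)=E\{u^{Z_m}/(\theta+Z_m)\}.$$
Then $F_m=uG_m'+\theta G_m$, and (2) gives $F_{m+1}=uG_m'+\theta uG_m$. Define
$$D=\frac{u}{1-u}\frac{d}{du},\qquad f_m=\frac{e^{\theta u}F_m}{1-u},\qquad H_m=e^{\theta u}G_m.$$
The two relations become
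$$f_m=(D+\theta)H_m,\qquad f_{m+1}=DH_m.\tag{5}$$

Now suppose that $k\ge1$. Put $u=-w$ with $w>0$, and let $x=w+\log w$. As $u$ runs over the negative axis, $x$ runs over $\mathbb R$, and $D=\frac{w}{1+w}\frac d{dw}=\frac d{dx}$.

Let $\mathcal S$ be the space of smooth real functions of $x$ that tend to zero at $\pm\infty$ together with all their derivatives. Consider the functions $we^{-\theta w}P(w)/(1+w)^d$, with $P$ a polynomial and $d\ge0$ an integer. They vanish at both ends, and $D$ maps this family into itself. Since $k\ge1$, both $f_m$ and $H_m$ have this form, so they lie in $\mathcal S$.

By dominated convergence, the operator
$$Mf(x)=\int_0^\infty e^{-\theta t}f(x-t)\,dt$$
maps $\mathcal S$ into itself and commutes with $D$. Integration by parts shows that $M(D+\theta)H=H$ for $H\in\mathcal S$. Hence (5) gives $f_{m+1}=DMf_m$, and therefore
$$f_m=D^m(M^mf_0),\qquad M^mf_0\in\mathcal S.\tag{6}$$

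We now count zeros, as one does with a Rodrigues formula. If $\phi\in\mathcal S$ has $i\ge0$ distinct zeros, they divide $\mathbb R$ into $i+1$ open intervals, and $\phi$ tends to zero at both ends of each. By Rolle's theorem, $D\phi$ has at least $i+1$ distinct zeros. Applying this $m$ times to (6) shows that $F_m$ has at least $m$ distinct negative zeros.

The polynomial $F_m(u)/u^k$ has degree $m$ and equals $1$ at $u=1$. Writing its zeros as $-w_1,\ldots,-w_m$, we obtain
$$F_m(u)=u^k\prod_{i=1}^m\frac{u+w_i}{1+w_i}.$$
Each factor is the generating function of a Bernoulli variable with mean $1/(1+w_i)\in(0,1)$. The Markov property gives the conditional statement. Since $K_1=1$, taking $k=1$ and $m=n-1$ gives the first statement. ∎

## B Proofs of Theorem 3.2 and Corollary 3.3

### B.1 The exact series

We use (5) with $k=0$, so that $(D+\theta)f_{n+1}=Df_n$. In the variable $z=ue^{-u}$ we have $D=z\,d/dz$. The inverse function $u(z)$ is analytic for $|z|<1/e$, where $|u(z)|<1$, so each $f_n$ is analytic on this disc. Lagrange inversion gives the classical identity
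$$f_0=\frac{e^{\theta u}}{1-u}=\sum_{j\ge0}\frac{(\theta+j)^j}{j!}z^j$$
(Graham *et al.*, 1994, Section 5.4). Passing from $f_n$ to $f_{n+1}$ multiplies the coefficient of $z^j$ by $j/(j+\theta)$.

For $0<u<1$, put $\xi=\sqrt{2(u-1-\log u)}=-\eta(u)$, so that $ez=e^{-\xi^2/2}$. With $0^0=1$, we have shown that
$$F_n(u)=(1-u)e^{\theta(1-u)}\sum_{j\ge0}b_j\Big(\frac j{j+\theta}\Big)^ne^{-j\xi^2/2},\qquad n\ge0.\tag{7}$$
Subtract (7) from its case $n=0$, divide by $1-u$, and let $u\uparrow1$. Monotone convergence proves (a).

### B.2 The bounds

When $K_n=k$, the expected increment of $K_n^2+(2\theta-1)K_n$ is $\frac{\theta}{\theta+k}(2k+2\theta)=2\theta$. This verifies (3).

Write $m=E(K_n)$ and $\delta=m-(s-\theta)$. By (3) and Theorem 3.1,
$$\delta\,(m+\theta+s)=(m+\theta)^2-s^2=m-\mathrm{Var}(K_n)=\sum_ip_{i,n}^2\in(0,m].\tag{8}$$
Hence $0<\delta<1$. For $n=1$, we have $\delta\to1$ as $\theta\to0$ and $\delta\to0$ as $\theta\to\infty$. This proves (b).

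### B.3 Replacing sums by integrals

For $a>0$, an integer $m\ge0$, and $\xi$ with $|\arg\xi|<\pi/4$, put
$$\varphi_m(x)=(2\pi x)^{-1/2}x^{-m}e^{-a^2/(2x)-\xi^2x/2},\qquad x>0.$$
The classical integral $\int_0^\infty\varphi_0=e^{-a\xi}/\xi$, differentiated in $a$, gives
$$I_m(a,\xi):=\int_0^\infty\varphi_m=\Big(-\frac1a\frac{\partial}{\partial a}\Big)^m\frac{e^{-a\xi}}{\xi}=\frac{e^{-a\xi}}{\xi a^m}V_m(\xi,1/a).\tag{9}$$
Here $V_m$ is a polynomial of degree $m$, and $V_0=1$.

**Lemma B.1.** *For each $m$, uniformly in $a\ge1$, $0<\xi\le1$ and $c\in\mathbb R$,*
$$\sum_{x\in c+\mathbb Z,\ x>0}\varphi_m(x)=I_m(a,\xi)+O(e^{-2a}).$$

*Proof.* Extended by zero to $x\le0$, $\varphi_m$ is a Schwartz function. In the Poisson summation formula, the term of index $l$ has modulus $|I_m(a,\xi_l)|$, where $\xi_l=\sqrt{\xi^2+4\pi il}$. For $l\ne0$ we have $\operatorname{Re}\xi_l\ge\sqrt{2\pi|l|}$ and $1\le|\xi_l|\le4\sqrt{|l|}$. By (9), these terms sum to $O\big(\sum_{l\ge1}l^{m/2}e^{-a\sqrt{2\pi l}}\big)=O(e^{-2a})$. ∎

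Define $\mu(x)>0$ by $\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{\mu(x)}$. For $n,j\ge1$,
$$g(j):=b_j\Big(\frac j{j+\theta}\Big)^n=\frac{e^{-\mu(j)-\psi(j)}}{\sqrt{2\pi j}},\qquad \psi(x)=\int_0^\theta\frac{n+v}{x+v}\,dv,\tag{10}$$
because the integral equals $\theta+(n-x)\log(1+\theta/x)$.

### B.4 The uniform expansion

For $s<1$, part (c) follows from (b), so we assume that $s\ge1$. Implied constants in this subsection depend only on $R$.

By (7),
$$\sum_{j\ge1}g(j)e^{-j\xi^2/2}=\frac{e^{-\theta(1-u)}}{1-u}-e^{-\theta(1-u)}\frac{1-F_n(u)}{1-u}.$$
Let $u\uparrow1$ with $n$ and $\theta$ fixed. Since $1/(1-u)=1/\xi+1/3+o(1)$, we obtain
$$E(K_n)=\frac13-\theta+\lim_{\xi\downarrow0}\Big\{\frac1\xi-\sum_{j\ge1}g(j)e^{-j\xi^2/2}\Big\}.\tag{11}$$

Put $t=s^2/(2j)$, and expand $1/(j+v)$ geometrically in (10). The $r$-th term of the resulting expansion of $\psi(j)$ is
$$(-1)^{r-1}\frac{(2t)^r\rho^{r-1}}{s^{r-1}}\Big(\frac{1-\rho^2}{2r}+\frac{\rho^2}{r+1}\Big),$$
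and the first term equals $t$. The truncation error is bounded by the first omitted term. The same is true of Stirling's series $\mu(j)\sim1/(12j)-\cdots$, in which $1/j=2t/s^2$. Therefore
$$t-\psi(j)-\mu(j)=\sum_{r=1}^{R-1}s^{-r}e_r(t,\rho)+O\big(s^{-R}(t+t^{R+1})\big),\tag{12}$$
where $e_r$ is a polynomial divisible by $t$, of degree at most $r+1$ in $t$. In particular,
$$e_1=\tfrac13\rho(3+\rho^2)t^2,\qquad e_2=-\tfrac23\rho^2(2+\rho^2)t^3-\tfrac16t.$$

Define polynomials $Q_r$ by the formal identity $\exp(\sum_{r\ge1}\varepsilon^re_r)=\sum_{r\ge0}\varepsilon^rQ_r$. Then $Q_0=1$, and $Q_r$ is divisible by $t$ for $r\ge1$. If $t\le\sqrt s$, every term in (12) is bounded. Taylor's theorem then gives, for some $d$ depending only on $R$,
$$g(j)=\frac{e^{-t}}{\sqrt{2\pi j}}\Big\{\sum_{r=0}^{R-1}s^{-r}Q_r(t,\rho)+O\big(s^{-R}(t+t^d)\big)\Big\}.\tag{13}$$

If $t>\sqrt s$, then $j<s^{3/2}/2$. Since $\theta\le s$, we have $\psi(j)\ge s^2/\{2(j+\theta)\}\ge\sqrt s/3$. Also $e^{-t}Q_r(t,\rho)=O(e^{-\sqrt s/2})$. These $j$ thus contribute $O(s^{3/2}e^{-\sqrt s/3})$ in total to each side of (13).

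We now insert (13) into (11) and apply Lemma B.1 with $a=s$. The term $Q_0$ contributes $e^{-s\xi}/\xi+O(e^{-2s})$ to the sum, and $(1-e^{-s\xi})/\xi\to s$. As $\xi\downarrow0$, a monomial $t^m$ with $m\ge1$ contributes
$$\frac{s}{2\sqrt\pi}\int_0^\infty t^{m-3/2}e^{-t}\,dt+O(s^{2m}e^{-2s}).$$
In particular, the error in (13) sums to $O(s^{1-R})$. Replacing $R$ by $R+1$ proves (c), with
$$P_r(\rho)=\frac13\,\mathrm I(r=0)-\frac1{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-t}Q_{r+1}(t,\rho)\,dt.\tag{14}$$
For $m=1,2,3,4$, the values of $\Gamma(m-\frac12)/(2\sqrt\pi)$ are $\frac12,\frac14,\frac38,\frac{15}{16}$. Substituting $Q_1=e_1$ and $Q_2=e_2+e_1^2/2$ gives the stated $P_0$ and $P_1$. ∎

### B.5 Proof of Corollary 3.3

By (8), $\sigma_n^2=s-\theta+\delta-\delta(2s+\delta)$. Since $0<\delta<1$ and $\delta=P_0(\rho)+O(1/s)$, this equals $s\{1-\rho-2P_0(\rho)\}+O(1)$, which is the stated formula.

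The third absolute central moment of a Bernoulli variable is at most its variance. Theorem 3.1 and the Berry-Esseen theorem for independent summands therefore give the normal approximation.

Finally, $s(1-\rho)^2=4\theta^2n^2/\{s(s+\theta)^2\}$ lies within constant factors of $\min(\sqrt{\theta n},\,n^2/\theta)$. The two conditions are thus equivalent to $\sigma_n\to\infty$. If $\sigma_n$ is bounded along a subsequence, the standardized variables lie on lattices whose spans are bounded below, and cannot have a normal limit. ∎

## C Proof of Theorem 3.4

Implied constants may now depend on $\theta$, on $R$ and on the compact set.

### C.1 The expansion on a real interval

Let $U$ be the interval of $u\in(0,1)$ for which $1/2\le\xi\le1$. Put $y=j+\theta/2$. From (10),
$$\psi(j)=n\log\frac{y+\theta/2}{y-\theta/2}+\int_{-\theta/2}^{\theta/2}\frac{\theta/2+v}{y+v}\,dv.$$
For large $y$, the first term is $\lambda^2/(2y)$ plus $\lambda^2$ times a power series in $1/y$ that starts at $y^{-3}$. The second term, $\mu(j)$ and $\log(j/y)$ all have asymptotic series in $1/y$ with no constant term. Hence there are polynomials $W_r$, with $W_0=1$, such that uniformly for $\lambda/8\le y\le32\lambda$,
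$$g(j)=\frac{e^{-\lambda^2/(2y)}}{\sqrt{2\pi y}}\Big\{\sum_{r=0}^{R-1}\lambda^{-r}W_r(\lambda/y)+O(\lambda^{-R})\Big\}.\tag{15}$$

For $y<\lambda/8$ and large $n$, we have $\psi(j)\ge n\theta/(j+\theta)\ge3\lambda$ and $\lambda^2/(2y)\ge4\lambda$. For $y>32\lambda$, we have $g(j)\le1$ and $e^{-y\xi^2/2}\le e^{-y/8}$. So, after multiplication by $e^{-y\xi^2/2}$, values of $y$ outside the window contribute $O(e^{-2\lambda})$ to the sum of either side of (15).

Apply Lemma B.1 with $a=\lambda$ and $c=\theta/2$. By (9), a monomial $(\lambda/y)^m$ in (15) contributes $\xi^{-1}e^{-\lambda\xi}V_m(\xi,1/\lambda)+O(\lambda^me^{-2\lambda})$. The case $m=0$ also controls the error term in (15). Since $e^{-j\xi^2/2}=e^{\theta\xi^2/4}e^{-y\xi^2/2}$ and $\xi\le1$, equation (7) becomes
$$F_n(u)=\frac{1-u}{\xi}\,e^{\theta(1-u)+\theta\xi^2/4-\lambda\xi}\Big\{1+\sum_{r=1}^{R-1}\lambda^{-r}\tilde c_r(\xi)+O(\lambda^{-R})\Big\},$$
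uniformly on $U$, with polynomials $\tilde c_r$ that do not depend on $R$. Taking logarithms and putting $\xi=-\eta$ proves (4) on $U$ for every $R$.

### C.2 Extension to the cut plane

Let $\Delta_R$ be $\log F_n$ minus the explicit terms on the right of (4). It is analytic on $\Omega$. For $u$ in a compact subset of $\Omega$ and $0\le p\le1$,
$$|\log(1-p+pu)|=\Big|\int_0^p\frac{(u-1)\,dv}{1+v(u-1)}\Big|=O(p).$$
By Theorem 3.1, $\log F_n=O(EK_n)=O(\lambda)$ there. Thus $\Delta_R=O(\lambda)$ on compact sets.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. For a nondegenerate closed interval $U\subset\Omega$ and a compact set $B\subset\Omega$, there are a compact set $B'\subset\Omega$ and $\omega\in(0,1)$ such that every analytic function $f$ on $\Omega$ satisfies
$$\max_B|f|\le\big(\max_U|f|\big)^\omega\big(\max_{B'}|f|\big)^{1-\omega}.$$
Given $B$ and $R$, choose an integer $R'\ge(R+1)/\omega$. By Section C.1, $\Delta_{R'}=O(\lambda^{1-\omega R'})=O(\lambda^{-R})$ on $B$. Since also $\Delta_R-\Delta_{R'}=O(\lambda^{-R})$ on $B$, the theorem follows. ∎

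## D Proofs of Corollaries 3.5 and 3.6

### D.1 Precise deviations

Let $Y$ have the tilted distribution $\Pr(Y=i)=e^{iv}\Pr(K_n=i)/F_n(e^v)$. Tilting each factor in Theorem 3.1 shows that $Y$ is again a sum of independent Bernoulli variables. Its mean and variance are the first two derivatives of $\log F_n(e^v)$. By (4) and Cauchy's estimates,
$$E(Y)=k+O(1),\qquad \sigma^2:=\mathrm{Var}(Y)=\lambda L''(v)+O(1).$$

Let $\chi(t)=Ee^{it(Y-k)}$. Since $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$, we have $|\chi(t)|\le e^{-2\sigma^2t^2/\pi^2}$ for $|t|\le\pi$. For $|t|\le\sigma^{-2/3}$, expanding each factor gives
$$\log\chi(t)=-\tfrac12\sigma^2t^2+i\beta(t)+O(\sigma^2t^4),$$
where $\beta(t)=O(|t|+\sigma^2|t|^3)$ is real. On this range, therefore,
$$\operatorname{Re}\chi(t)=e^{-\sigma^2t^2/2}\{1+O(t^2+\sigma^2t^4+\sigma^4t^6)\}.$$
Fourier inversion yields $\Pr(Y=k)=(2\pi\sigma^2)^{-1/2}\{1+O(\sigma^{-2})\}$. The result follows from $\Pr(K_n=k)=F_n(e^v)e^{-kv}\Pr(Y=k)$ and (4) with $R=1$. ∎

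### D.2 The Bernoulli parameters

Let $\nu_n$ be the measure on $[0,1]$ with mass $p_{i,n}/\lambda$ at each $p_{i,n}$. Its total mass $E(K_n)/\lambda$ is bounded. By Theorem 3.1 and (4), every subsequential weak limit $\nu$ satisfies
$$\eta(u)=\int_{[0,1]}\frac{\log\{1+q(u-1)\}}{q}\,\nu(dq),\qquad u\in\Omega,$$
where the integrand is $u-1$ at $q=0$.

Suppose that $p$ is not an atom of $\nu$, and let $u\to-(1-p)/p$ from the upper half-plane. Bounded convergence gives
$$\operatorname{Im}\eta(u)\to\pi\int_{(p,1]}q^{-1}\nu(dq)\ge0.$$
At the same time, $\eta^2=2(u-1-\log u)\to-2(a+i\pi)$, and so
$$(\operatorname{Im}\eta)^2=\tfrac12\big(|\eta^2|-\operatorname{Re}\eta^2\big)\to a+\sqrt{a^2+\pi^2}.$$
The ratio in the corollary equals $\int_{(p,1]}q^{-1}\nu_n(dq)$, so it has the stated limit along the subsequence. Monotonicity in $p$ and continuity of the limit extend this to every $p\in(0,1)$. The limit does not depend on the subsequence, which completes the proof. ∎

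## E Proof of Theorem 3.7

We embed the rule in continuous time, as Athreya and Karlin (1968) do for urns. Clusters are founded at the points of a Poisson process of rate $\theta$ on $(0,\infty)$. Each cluster then independently receives further members at rate $1$. The successive arrivals follow the uniform rule.

Let $N(t)$ count the arrivals by time $t$, and let $\tau_m$ be the time of the $m$-th arrival, with $\tau_0=0$. Given $K_m$, the gap $\tau_{m+1}-\tau_m$ is exponential with rate $\theta+K_m$. Let $S_j$ be the partial sums of an independent sequence of standard exponential variables, with $S_0=0$.

Add an extra cluster founded at time $z$, with arrivals at $z+S_0,z+S_1,\ldots$. It holds at least $j$ of the first $n$ arrivals exactly when $z+S_{j-1}<\tau_{n-j+1}$. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), $E(C_{j,n})$ is the integral, against $\theta\,dz$, of the probability that this extra cluster holds exactly $j$ of them. Hence
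$$E(C_{j,n})=\theta E(\tau_{n-j+1}-S_{j-1})^+-\theta E(\tau_{n-j}-S_j)^+.$$

For real $x$ we have $x^+-E(x-S_1)^+=\Pr(S_1<x)$. Put
$$q_{j,n}=\Pr(S_j<\tau_{n-j+1})=\Pr\{N(S_j)\le n-j\}.$$
Then
$$E(C_{j,n})-\theta q_{j,n}=\theta E\{(\tau_{n-j+1}-S_j)^+-(\tau_{n-j}-S_j)^+\}.$$
The expression in braces lies between $0$ and $(\tau_{n-j+1}-\tau_{n-j})\,\mathrm I(S_j<\tau_{n-j+1})$. The Cauchy-Schwarz inequality now gives
$$0\le E(C_{j,n})-\theta q_{j,n}\le\left\{2q_{j,n}\,E\Big[\Big(\frac{\theta}{\theta+K_{n-j}}\Big)^2\Big]\right\}^{1/2}.\tag{16}$$

The variable $N(t)$ is compound Poisson. Its $r$-th cumulant is
$$\theta\int_0^tE\big[\{1+\mathrm{Poisson}(z)\}^r\big]\,dz=\frac{\theta t^{r+1}}{r+1}+O(t^r).$$
It follows that $\{N(t)-\theta t^2/2\}/\sqrt{\theta t^3/3}$ is asymptotically standard normal as $t\to\infty$.

Take $j=\lfloor t_n+x\sqrt{t_n}\rfloor$ with $x$ fixed. Then $(S_j-t_n)/\sqrt{t_n}$ converges in distribution to $x+Z_1$, with $Z_1$ standard normal. Since $S_j$ is independent of $N$, $n=\theta t_n^2/2$ and $j=O(t_n)$,
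$$\frac{N(S_j)-n+j}{t_n^{3/2}}\ \xrightarrow{d}\ \theta(x+Z_1)+\sqrt{\theta/3}\,Z_2,$$
where $Z_2$ is an independent standard normal variable. Thus $q_{j,n}\to\Phi\big(-x/\sqrt{1+1/(3\theta)}\big)$. Because $q_{j,n}$ is nonincreasing in $j$, and the limit decreases continuously from $1$ to $0$, the approximation is uniform in $1\le j\le n$.

It remains to show that the right side of (16) tends to zero uniformly. For $j\le n/2$ this holds because $K_{n-j}\ge K_{\lfloor n/2\rfloor}\to\infty$ almost surely. For $j>n/2$ it holds because $q_{j,n}\to0$ uniformly. ∎
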